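# Partially Linear Spatial Probit Models from Increasing Domain to Infill: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially linear probit model with spatial autoregressive errors is studied when the autoregressive parameter $\lambda$ may approach one while the marginal choice probabilities stay fixed. On a planar lattice, $n$ binary responses are shown to be worth $n(1-\lambda)^{-1/3}$ independent observations, both for the coefficient ratios and for a sufficiently smooth non-parametric component. Upper and lower bounds match up to constants, from independence to the infill limit $\lambda=1-1/n$. In that limit the ratios have minimax rate $n^{-2/3}$, whereas the common scale of the coefficients cannot be estimated faster than $n^{-1/3}$. The estimator uses the conditional density of one regressor, but neither $\lambda$ nor any multivariate normal integral. Its parametric part is asymptotically normal, with a variance estimate that needs no spatial correction. The results extend to Matérn-type fields of any smoothness and dimension.

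*Keywords:* binary choice, Fisher information, infill asymptotics, minimax rate, spatial autoregression.

## Introduction

The likelihood of a probit model with spatially correlated errors is an $n$-dimensional normal integral. Most estimation theory therefore concerns simpler criteria: generalized residuals (Pinkse and Slade, 1998), pairwise likelihoods (Wang et al., 2013) or estimating equations (Lu et al., 2018). These works obtain root-$n$ rates on an increasing domain.

Ahmed and Dabo (2018) add a non-parametric component to the model. They note that conditioning each residual on its own response alone costs some efficiency, and they set infill asymptotics aside. The two remarks suggest one question: how much precision is there to lose, as the sampling moves from an increasing domain to a fixed one?

We show that the loss is unbounded and find its exact order. The autoregressive model has no nugget, so neighbouring responses locate the disturbance at a site quite accurately. In the plane, the effective sample size is $n(1-\lambda)^{-1/3}$. Under infill, even a twice differentiable function of one covariate is estimated at rate $n^{-8/15}$, which is faster than root-$n$.

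For continuous responses, infill estimation of a slope is studied by Gilbert et al. (2025) and Datta and Stein (2025). Huang (2026) gives minimax rates in the linear Gaussian case and consistency for counts. Bevilacqua and Araya (2026) consider prediction of a thresholded field. We know of no minimax rates for spatial probit regression under infill.

The closest results mathematically concern boundary estimation. Our infill exponent for the coefficients equals the one known for integral functionals of a Hölder boundary (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). The lower bounds in that literature choose a least favourable boundary. Here the law of the field is prescribed, and a different argument is needed. We bound the Fisher information in the signs of a Gaussian vector by writing the score as the conditional mean of a Gaussian divergence, a device used for diffusions by Gobet (2001). Our estimator combines maximum score (Manski, 1975), its smoothed version (Horowitz, 1992) and the inverse density weights of Lewbel (2000).

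Section 1 presents the model and the estimator, Section 2 the assumptions and results, and Section 3 comments on computation. The proofs are in the Appendix.

## 1 Model

The sites form the torus $(\mathbb Z/m\mathbb Z)^N$, with $n=m^N$ and Euclidean distance $|i-j|$. Singling out one continuous regressor $T$ with coefficient $\beta_1>0$, the model of Ahmed and Dabo reads
$$
Y_i=\mathbb I\{\beta_1T_i+X_i^\top\beta_2+g_0(Z_i)+U_i\ge0\},\qquad U=(I_n-\lambda W)^{-1}\varepsilon,\quad \varepsilon\sim\mathcal N(0,I_n). \tag{1}
$$
Division by $\beta_1$ gives
$$
Y_i=\mathbb I\{T_i+f(X_i,Z_i)+V_i\ge0\},\qquad f(x,z)=x^\top b+g(z), \tag{2}
$$
where $b=\beta_2/\beta_1$, $g=g_0/\beta_1$ and $V=U/\beta_1$.

We take $W_{ij}=w(i-j)$, where $w$ is a fixed symmetric probability on $\mathbb Z^N\setminus\{0\}$ that has finite support and is positive at the unit vectors. Rook and queen weights are examples.

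The choice probability is $\Phi((T+f)/\sigma)$, with $\sigma^2=\operatorname{Var}V_i$. We keep $\sigma$ bounded away from zero and infinity as $\lambda$ varies, so $\beta_1$ grows with the standard deviation of $U_i$. With this normalization, $N\le3$ and $1-\lambda=m^{-2}$, the field $V$ is the usual discretization of a Matérn field on a fixed domain (Whittle, 1954; Lindgren et al., 2011).

Under infill an intercept cannot be separated from the level of $V$. We therefore measure errors in $g$ by $\|u\|_\circ=\inf_c\int|u(z)-c|\,dz$.

### 1.1 Estimation Procedure

Let $b$ range over a ball of $\mathbb R^p$ and $g$ over a Hölder ball of order $s>0$ on $[0,1]^d$. Let $\mathcal F$ be the resulting class of functions $f$, and let $F$ bound both $|b|$ and $|x^\top b|+|g(z)|$. Write $q_i=q(T_i\mid X_i,Z_i)$ for the conditional density of $T$. All nets are minimal nets in the supremum norm.

Assign the sites to two sets $S_1,S_2$ by independent fair coin tosses.

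**Step 0 (range of the field).** Let $\hat A$ be the least integer $A\ge1$ for which
$$
\pi(A)=\frac2n\sum_{i\in S_1}\frac{Y_i\,\mathbb I\{-A\le T_i\le1-A\}+(1-Y_i)\,\mathbb I\{A-1\le T_i\le A\}}{q_i}\le\frac1{400}.
$$

**Step 1 (reconstruction of the field).** Fix an integer $J\ge0$. For each power of two $h\ge2$ with $h^N\le2^Nn^{s/(s+d)}$, partition $\{1,\dots,m\}^N$ into boxes with sides between $h$ and $2h$. Let $\mathcal V_h$ consist of the functions that, on each box with lower corner $i_0$, have the form
$$
v_i=h^{-N}P((i-i_0)/h),
$$
where $P$ is a polynomial of degree at most $J$ with integer coefficients bounded by $h^{2N}$. Let $\mathcal F_h\subset\mathcal F$ be an $h^{-N}$-net. Count the misclassified sites,
$$
M(\varphi,v)=\#\big\{i\in S_1:\ Y_i\ne\mathbb I\{T_i+\varphi(X_i,Z_i)+v_i\ge0\}\big\},
$$
and minimize $n^{-1}M(\varphi,v)+h^{-N}$ over $h$, $\varphi\in\mathcal F_h$ and $v\in\mathcal V_h$.

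Denote the minimum by $\hat\delta$ and the minimizing $\varphi$ by $\tilde f=x^\top\tilde b+\tilde g$. Let $\tilde V$ be the minimizing $v$, truncated at $\pm(\hat A+3F)$. Set $\tau=K(\hat A)\hat\delta$, where the constants $K(A)\ge1$ are fixed in the proof of Lemma 4.3.

**Step 2 (estimation).** Let $G$ be the distribution function with density $\frac{35}{32}(1-x^2)_+^3$. For given offsets $o_i$, put
$$
\Gamma(\varphi)=\sum_{i\in S_2}\gamma_i(\varphi),\qquad \gamma_i(\varphi)=\frac{2Y_i-1}{q_i}\,G\Big(\frac{T_i+o_i+\varphi(X_i,Z_i)}{\tau}\Big).
$$

To estimate $g$, take $o_i=\tilde V_i$ and $\epsilon=(\tau/n)^{s/(2s+d)}$. Maximize $\Gamma$ over an $\epsilon$-net of $\{c+\varphi:|c|\le2F+\tau,\ \varphi\in\mathcal F\}$, and let $\hat g$ be the $z$-component of the maximizer.

To estimate $b$, take $o_i=\tilde V_i+\tilde g(Z_i)$ and $\varphi=\vartheta^\top\bar x$, where $\bar x=(1,x^\top)^\top$. Let $\check\vartheta$ maximize $\Gamma$ over the points of $\sqrt{\tau/n}\,\mathbb Z^{p+1}$ with $|\vartheta|\le3F+\tau+1$. With all derivatives taken at $\check\vartheta$, let $\hat b$ and $\hat\Omega$ be the last $p$ coordinates and the last $p\times p$ block of
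$$
\hat\vartheta=\check\vartheta-(\nabla^2\Gamma)^{-1}\nabla\Gamma\qquad\text{and}\qquad(\nabla^2\Gamma)^{-1}\Big(\sum_{i\in S_2}\nabla\gamma_i\nabla\gamma_i^\top\Big)(\nabla^2\Gamma)^{-1}.
$$

## 2 Large sample properties

We state the results for model (2) with a general field $V$. The notation $\asymp$ means that a ratio is bounded above and below by positive constants.

**Assumption A1 (Spatial dependence).** $V$ is a centred stationary Gaussian field. For a fixed $\nu\in(0,J+1)$ and some $\ell=\ell_n\in[1/m,1]$, its covariance matrix has eigenvalues
$$
\mu(\omega)\asymp\ell^{2\nu}(\ell+|\omega|)^{-2\nu-N},\qquad\omega\in(2\pi/m)\mathbb Z^N\cap(-\pi,\pi]^N .
$$

**Assumption A2 (Covariates).** The $(T_i,X_i,Z_i)$ are i.i.d. with a fixed law and independent of $V$. The vector $X$ is bounded, has a non-singular covariance matrix and is independent of $Z$. The density of $Z$ on $[0,1]^d$ is bounded away from zero and infinity.

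**Assumption A3 (Continuous regressor).** The density $q(t\mid x,z)$ is known and bounded by a constant $\bar q$. For every $A$, its infimum over $|t|\le A$ and all $(x,z)$ is positive.

**Assumption A4 (Smoothness).** The quantity
$$
\delta=\ell^{\nu N/(\nu+N)}
$$
satisfies $\delta\ge n^{-s/(s+d)}$.

All limits are taken along arbitrary sequences of models with $f\in\mathcal F$ that satisfy these assumptions with the same constants.

**Remark 1.** In A1, $\nu$ is the Matérn smoothness and $1/\ell$ is the correlation range in lattice units. A fixed $\ell$ gives an increasing domain, and $\ell=1/m$ gives infill.

To interpret $\delta$, consider a box of side $h$. The field differs there from a polynomial by about $(\ell h)^\nu$, while the values $T_i$ are spaced about $h^{-N}$ apart. When these two resolutions agree, both equal $\delta$.

Ahmed and Dabo also assume that $X$ and $Z$ are independent. Unlike them, we let $T$ be unbounded, because on a fixed domain the field could otherwise force all responses to agree. Assumption A4 holds for every $\ell$ if $s/d\ge\nu/N$. At equality in A4, our rate for $g$ reaches the rate $n^{-s/(s+d)}$ of noise-free boundary estimation.

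The first theorem limits every procedure, including full maximum likelihood.

**Theorem 2.1.** *Assume A1–A3. There are constants $c,C>0$ such that the following hold for large $n$.*

*(i) For every bounded function $u(x,z)$, the Fisher information of the whole sample about $t$ in the submodel $f+tu$ is at most $Cn\delta^{-1}\mathbb Eu(X,Z)^2$.*

*(ii) Even if the law of $V$ is known,*
$$
\inf_{\hat b}\sup_{f\in\mathcal F}\mathbb P\big(|\hat b-b|\ge c(\delta/n)^{1/2}\big)\ge\tfrac14,\qquad
\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb P\big(\|\hat g-g\|_\circ\ge c(\delta/n)^{s/(2s+d)}\big)\ge\tfrac14 .
$$

*(iii) In the submodel with known $f$ and field $e^tV$, $|t|\le1$, the Fisher information is at most $Cn\delta$, and $\inf_{\hat t}\sup_t\mathbb P(|\hat t-t|\ge c(n\delta)^{-1/2})\ge\frac14$.*

The bounds in (ii) are attained without knowledge of $\ell$ or $\nu$.

**Theorem 2.2.** *Under A1–A4, the estimators of Section 1.1 satisfy*
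$$
|\hat b-b|=O_p\big((\delta/n)^{1/2}\big),\qquad\|\hat g-g\|_\circ=O_p\big((\delta/n)^{s/(2s+d)}\big).
$$

In particular, the infill minimax rate for $b$ is $n^{-(2\nu+N)/(2\nu+2N)}$.

**Corollary 2.1.** *Consider model (1) with $N=2$, $\sigma\asymp1$ and $s\ge d/2$, under A2 and A3. Uniformly for $0\le\lambda\le1-1/n$, the minimax rates for $b$ and $g$ are $n_\lambda^{-1/2}$ and $n_\lambda^{-s/(2s+d)}$, where*
$$
n_\lambda=n(1-\lambda)^{-1/3}.
$$
*The minimax error for $\log\beta_1$ is at least of order $n^{-1/2}(1-\lambda)^{-1/6}$.*

**Proof of Corollary 2.1.** Put $\ell=\sqrt{1-\lambda}$. The eigenvalues of $I_n-\lambda W$ are
$$
\ell^2+\lambda\sum_jw(j)(1-\cos\omega^\top j)\asymp(\ell+|\omega|)^2 .
$$
For $N\le3$ and $\ell\ge1/m$, it follows that $\operatorname{Var}U_i\asymp n^{-1}\sum_\omega(\ell+|\omega|)^{-4}\asymp\ell^{N-4}$. Thus A1 holds with $\nu=2-N/2$. For $N=2$ we obtain $\delta=(1-\lambda)^{1/3}\ge n^{-1/3}$, so A4 holds. Finally, multiplying $V$ by $e^t$ with $f$ fixed multiplies $\beta_1$ by $e^{-t}$. $\square$

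**Theorem 2.3.** *Under A1–A4,*
$$
\hat\Omega^{-1/2}(\hat b-b)\to\mathcal N(0,I_p)\ \text{ in distribution},\qquad\hat\Omega=O_p(\delta/n).
$$

The same confidence sets are therefore valid, and of optimal order of size, under both sampling schemes and all those between them.

**Remark 2.** Moments computed site by site gain nothing from the dependence. In model (1), fix $(b,g,\sigma)$ and let $\psi_i=\psi(Y_i,T_i,X_i,Z_i)$ be square integrable with mean zero, for instance an instrument times a generalized residual. Expand $\mathbb E(\psi_i\mid V_i)$ in orthonormal Hermite polynomials, with coefficients $\alpha_k$. For $i\ne j$,
$$
\operatorname{Cov}(\psi_i,\psi_j)=\sum_{k\ge1}\operatorname{Corr}(V_i,V_j)^k\alpha_k\alpha_k^\top .
$$
This matrix is positive semidefinite for $\lambda\ge0$, since $(I_n-\lambda W)^{-1}$ has non-negative entries. The marginal law of an observation does not depend on $\lambda$. Hence a GMM sandwich variance built from $\sum\psi_i$, with a given weight matrix, is never below its value under independence.

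At the other extreme, if the latent responses were observed, the information about $b$ (with $X$ centred and $g$ known) would be of order $\sum_\omega1/\mu(\omega)\asymp n\ell^{-2\nu}$. The comparison in the plane is as follows.

| Information used | Effective sample size for $b$ |
|---|---|
| Site-by-site moments | at most of order $n$ |
| All binary responses | $n(1-\lambda)^{-1/3}$ |
| Latent responses | $n(1-\lambda)^{-1}$ |

## 3 Computation of the estimates

For given $h$ and $\varphi$, Step 1 separates into one classification problem per box. For the planar autoregression one may take $J=1$, so each problem has three parameters. The variance estimate contains no products across sites. The searches over nets for $g$ are theoretical devices, however, and we do not claim a polynomial-time algorithm.

## Discussion

The cube-root law depends on the absence of a nugget. If independent normal noise of fixed variance is added to (2), conditioning on $V$ shows that the information is $O(n)$.

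We have assumed a regular lattice, independent covariates and a known density $q$. For the rates, the last requirement can be weakened. The estimator $\hat g$ and the grid estimator of $b$ keep their rates if $q$ is estimated from $S_1$ with relative error $O_p((n\delta)^{-1/2})$, uniformly on compact sets. This is shown after the proof of Theorem 2.2. The requirement is $O_p(n^{-1/3})$ under planar infill. We have not proved an upper bound matching Theorem 2.1(iii), nor identified the optimal constants.

## 4 Appendix

Constants $c,C$ may change from line to line, and $n$ is large. Put $h_0=\delta^{-1/N}$, so that
$$
h_0^{-N}=(\ell h_0)^\nu=\delta,\qquad1\le h_0=o(m).
$$
For $r\ge1/m$, at most $Cnr^N$ frequencies satisfy $|\omega|\le r$. Summing A1 over dyadic shells and using $J+1>\nu$ gives, for $1\le h\le m$,
$$
\operatorname{Var}V_i\le C,\qquad\frac1n\sum_\omega\mu(\omega)\min\{1,(h|\omega|)^{2J+2}\}\le C(\ell h)^{2\nu}. \tag{3}
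$$

For $L\in\mathbb R^n$ define
$$
\rho_i=\min\Big\{\delta,\ \min_{j\ne i}\max\{(\ell|i-j|)^\nu,|L_j|\}\Big\},\qquad r_i=\rho_i^{1/\nu}/\ell\in[1,h_0].
$$
Note that $\rho_i$ does not depend on $L_i$.

**Lemma 4.1.** *Let $\eta,u\in\mathbb R^n$. Let $V'$ be a centred stationary Gaussian field whose eigenvalues are at least $\min\{\mu(\omega),\delta\}$, and put $L=\eta+V'$. The Fisher information at $t=0$ in the signs of $L+tu$ is at most*
$$
C\sum_iu_i^2\,\mathbb E\big[\rho_i^{-2}\,\mathbb I\{|L_i|\le\rho_i\}\big].
$$

### Proof of Lemma 4.1

Let $\chi$ be smooth and even, equal to one near zero, with support in $(-1/3,1/3)$. Define the bounded Lipschitz vector field $a=\sum_iu_ia^{(i)}$ by
$$
a_k^{(i)}(L)=\chi(|k-i|/r_i)\,\chi(L_i/\rho_i).
$$
If $L_k=0$, then $r_i\le|i-k|$ for all $i\ne k$. Hence
$$
a_k(L)=u_k\quad\text{whenever }L_k=0. \tag{4}
$$

*The score.* Let $\phi$ be the density of $L$, $Q$ its precision matrix and $O$ an orthant. By (4), the field $(a-u)\phi$ has no flux through the boundary of $O$. Therefore
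$$
\frac d{dt}\mathbb P(L+tu\in O)\Big|_{t=0}=-\int_O\operatorname{div}(u\phi)=-\int_O\operatorname{div}(a\phi)=\mathbb E[\mathcal D\,\mathbb I\{L\in O\}],
$$
where $\mathcal D=a^\top Q(L-\eta)-\operatorname{div}a$. The score is thus the conditional mean of $\mathcal D$ given the signs, and the information is at most
$$
\mathbb E\mathcal D^2=\mathbb E\,a^\top Qa+\mathbb E\operatorname{tr}\{(\nabla a)^2\}. \tag{5}
$$
Equality (5) is the second-order Stein identity for Lipschitz fields (Stein, 1981; Bellec and Zhang, 2021), after a linear change of variables.

*Disjoint supports.* Call $i$ active if $|L_i|<\rho_i/3$. The terms with inactive $i$ vanish near $L$. Suppose that $i\ne j$ are active and $\rho_j\le\rho_i$. Then $|L_j|<\rho_i$, so the definition of $\rho_i$ forces $|i-j|\ge r_i\ge r_j$. The balls $\mathcal B_i=\{k:|k-i|<r_i/3\}$ of active sites are therefore disjoint. It suffices to bound both integrands in (5) by $C\sum_{i\text{ active}}u_i^2\rho_i^{-2}$.

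*The first term.* Let $\Delta$ be the nearest-neighbour Laplacian and $\chi_i=\chi(|\cdot-i|/r_i)$. For a fixed integer $\alpha\ge0$, smoothness of $\chi$ gives $|\Delta^\alpha\chi_i|^2\le Cr_i^{N-4\alpha}$. Since the balls are disjoint, only boundedly many of the functions $\Delta^\alpha\chi_i$ are non-zero at any site. So for all real $x_i$,
$$
\Big|(-\Delta)^\alpha\sum_{i\text{ active}}x_i\chi_i\Big|^2\le C\sum_{i\text{ active}}x_i^2r_i^{N-4\alpha}. \tag{6}
$$
The three-lines theorem, applied to the operators $x\mapsto(-\Delta)^z\sum_ir_i^{2z-N/2}x_i\chi_i$, extends (6) to real $\alpha\ge0$.

The eigenvalues of $-\Delta$ are of order $|\omega|^2$, and those of $Q$ are at most $C(\delta^{-1}+\ell^{-2\nu}|\omega|^{2\nu+N})$. Using (6) with $\alpha=0$ and with $4\alpha=2\nu+N$, we obtain
$$
a^\top Qa\le C\sum_{i\text{ active}}u_i^2\big\{\delta^{-1}r_i^N+(\ell r_i)^{-2\nu}\big\}\le C\sum_{i\text{ active}}u_i^2\rho_i^{-2},
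$$
because $r_i^N\le\delta^{-1}$ and $\rho_i\le\delta$.

*The second term.* Near almost every $L$, the function $\rho_i$ is either constant or equal to $|L_{j(i)}|$ for one index $j(i)$. In the first case put $j(i)=i$. Then $\partial_ja_k^{(i)}$ is bounded by $C/\rho_i$, and it vanishes unless $k\in\mathcal B_i$ and $j\in\{i,j(i)\}$. Consequently
$$
\operatorname{tr}(\nabla a^{(i)}\nabla a^{(i')})=\sum_{j,k}\partial_ja^{(i)}_k\,\partial_ka^{(i')}_j
$$
has at most four non-zero terms and is bounded by $C/(\rho_i\rho_{i'})$. It vanishes unless $\mathcal B_{i'}$ contains $i$ or $j(i)$, which for a given $i$ leaves at most two active $i'$. The trace is symmetric in $(i,i')$, so the inequality $2|xy|\le x^2+y^2$ gives the required bound. $\square$

**Lemma 4.2.** *If the $L_i$ are independent with densities bounded by $\bar q$, then $\mathbb E[\rho_i^{-2}\mathbb I\{|L_i|\le\rho_i\}]\le C/\delta$.*

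### Proof of Lemma 4.2

Integrating over $L_i$ first bounds the expectation by $2\bar q\,\mathbb E\rho_i^{-1}$. For $x\le\delta$, the event $\rho_i<x$ requires $|L_j|<x$ at one of at most $C(x^{1/\nu}/\ell)^N$ sites. Its probability is therefore at most $C(x/\delta)^{1+N/\nu}$. Hence
$$
\mathbb E\rho_i^{-1}=\delta^{-1}+\int_0^\delta\mathbb P(\rho_i<x)\,x^{-2}dx\le C/\delta.\qquad\square
$$

### Proof of Theorem 2.1

(i) Apply Lemma 4.1 conditionally on the covariates, with $V'=V$ and $u_i=u(X_i,Z_i)$, and average. To evaluate the resulting expectation, condition instead on $V$ and all $(X_i,Z_i)$. The latent responses $L_i$ are then independent shifts of the $T_i$, so Lemma 4.2 applies. The bound holds at every $t$.

(ii) The total variation distance between two points of a submodel is at most half the integral of the square root of the information between them. By (i), the laws under $f$ and $f+u$ are at distance at most $C(n\delta^{-1}\mathbb Eu^2)^{1/2}$. Two values of $b$ at distance $c(\delta/n)^{1/2}$ thus give laws within $1/5$ of each other for small $c$. The two-point argument proves the first bound.

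For $g$, divide $[0,1]^d$ into $k^d$ equal cubes, with $k=\lceil(n/\delta)^{1/(2s+d)}\rceil$. On each cube place a rescaled smooth bump with integral zero, height $ck^{-s}$ and either sign. For small $c$ these functions lie in the Hölder ball, and changing one sign changes the law by at most $1/5$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of the signs makes at least $2k^d/5$ errors on average under some configuration. It then makes at least $k^d/5$ errors with probability at least $1/4$. Since $\|u\|_\circ\ge\frac12\int|u|$ when $\int u=0$, projecting $\hat g$ on this family proves the second bound.

(iii) The field $e^tV$ also satisfies A1, so it suffices to bound the information at $t=0$. Write $V=V'+V''$, where the summands are independent with eigenvalues $\min\{\mu,\delta\}$ and $(\mu-\delta)_+$. We have $\mu(\omega)\le C\delta(h_0|\omega|)^{-2\nu-N}$, so the covariance of $V''$ has rank at most $Cn\delta$. Splitting the frequencies at $1/h_0$ and using (3) gives $\operatorname{Var}V'_i\le C\delta^2$.

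Reveal $e^tV''$, which can only increase the information. Its own information is twice its rank. Given it and the covariates, $Y$ records the signs of $e^{-t}\eta+V'$, where $\eta_i=T_i+f(X_i,Z_i)+e^tV_i''$ is observed. Apply Lemma 4.1 with $u=-\eta$. On $\{|L_i|\le\rho_i\}$ we have $|u_i|\le\delta+|V_i'|$. Lemma 4.2, conditionally on $V'$, $V''$ and all $(X_i,Z_i)$, then bounds the remaining information by
$$
Cn\delta^{-1}\mathbb E(\delta+|V'_i|)^2\le Cn\delta .
$$
The two-point argument concludes. $\square$

### Lemmas 4.3–4.4

We use the standard fact that an $\epsilon$-net of $\mathcal F$ has log-cardinality at most $C\epsilon^{-d/s}$ for $\epsilon\le1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Call an array $(e_i)$ *concentrated* if there is $e_\circ\in[-2F,2F]$ such that $|e_i-e_\circ|\le\tau/8$ for at least nine tenths of the sites of $S_2$.

**Lemma 4.3.** *Under A1–A4, $\hat A=O_p(1)$ and $cn^{-s/(s+d)}\le\tau=O_p(\delta)$. With probability tending to one, both arrays*
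$$
V_i-\tilde V_i\qquad\text{and}\qquad V_i-\tilde V_i+(g-\tilde g)(Z_i) \tag{7}
$$
*are concentrated.*

### Proof of Lemma 4.3

*The range.* We have
$$
n^{-1}\#\{|V_i|>A+F\}\le\mathbb E(\pi(A)\mid V)\le2n^{-1}\#\{|V_i|\ge A-1-F\}.
$$
By (3) and Markov's inequality, $\hat A=O_p(1)$. We may therefore work on $\{\hat A=A\}$ for a fixed $A$, and constants may now depend on $A$. The conditional variance of $\pi(A)$ is $O(1/n)$. So, outside an event of vanishing probability, the set $I=\{i:|V_i|\le A+F\}$ omits at most $n/200$ sites.

*The size of $\hat\delta$.* The lower bound follows from the penalty. For the upper bound, take the power of two $h\in(h_0,2h_0]$, which is admissible by A4. On each box, take the Taylor polynomial of degree $J$ at $i_0$ of the part of $V$ with frequencies $|\omega|\le1/h$. By (3), its mean squared distance from each $V_i$ in the box is at most $C\delta^2$.

In the variable $(i-i_0)/h$, its coefficients have bounded variances, so they exceed $h^N$ in absolute value with probability $O(\delta)$. Replace the polynomial by zero in that case, and otherwise round its coefficients. This gives $v\in\mathcal V_h$ with $\mathbb E\min\{1,|v_i-V_i|\}\le C\delta$.

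A site is misclassified by $(\varphi,v)$ exactly when $T_i$ lies between $-f-V_i$ and $-\varphi-v_i$. Taking $\varphi\in\mathcal F_h$ nearest to $f$ and using $q\le\bar q$ gives $\mathbb E\hat\delta\le C\delta$.

*A bound for one box.* Condition on $V$, and fix any admissible $h$ and any $\varphi\in\mathcal F_h$. Call a box $B$ good if $|B\cap I|\ge|B|/2$. For a good box, let $M_B(\varphi,v)$ be its contribution to $M$, and put
$$
R_B(\varphi,v)=\sum_{i\in B\cap I}\mathbb E_{X,Z}\min\{1,|(\varphi-f)(X,Z)+v_i-V_i|\}.
$$
The count $M_B$ is a sum of independent Bernoulli variables, and A3 shows that its mean is at least $cR_B$. Hence $\mathbb E(e^{-M_B}\mid V)\le e^{-2c_1R_B}$ for some $c_1>0$. We claim that, summing over the candidates on $B$,
$$
\sum_ve^{-c_1R_B(\varphi,v)}\le C. \tag{8}
$$

For bounded $h$ this is trivial. Otherwise let $v'$ minimize $R_B(\varphi,\cdot)$. The triangle inequality gives
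$$
2R_B(\varphi,v)\ge\sum_{i\in B\cap I}\min\{1,|v_i-v_i'|\}.
$$
The polynomials $P$ of degree at most $J$ whose largest absolute coefficient is one form a compact family. So for some $c>0$, each set $\{|P|\le2c\}\cap[0,2]^N$ has volume at most $1/4$. The family is also uniformly Lipschitz on $[0,2]^N$. For large $h$, it follows that $|P((i-i_0)/h)|\ge c$ at three quarters of the sites of $B$, and hence at no fewer than $h^N/4$ sites of $B\cap I$.

If the largest difference between the integer coefficients of $v$ and $v'$ is $k$, we deduce that $R_B(\varphi,v)\ge c\min\{k,h^N\}$. The number of candidates with a given $k$ is polynomial in $k$, and their total number is polynomial in $h$. This proves (8).

*All boxes together.* There are at most $nh^{-N}$ boxes, and they are independent given $V$. Also $\log|\mathcal F_h|\le Ch^{Nd/s}\le Cnh^{-N}$. By (8),
$$
\mathbb E\Big[\max_{\varphi,v}\exp\Big\{c_1\sum_{B\text{ good}}R_B-M\Big\}\,\Big|\,V\Big]\le\sum_\varphi\prod_{B\text{ good}}\sum_ve^{-c_1R_B}\le e^{Cnh^{-N}}.
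$$
Thus, with probability at least $1-\sum_he^{-nh^{-N}}\to1$, all $(h,\varphi,v)$ satisfy
$$
c_1\sum_{B\text{ good}}R_B\le M+(C+1)nh^{-N}.
$$

Apply this to the minimizer, and let $I^*$ be the part of $I$ in its good boxes. The set $I^*$ omits at most twice as many sites as $I$, so at most $n/100$. For $i\in I$ we have $|V_i-(\tilde f-f)|\le A+3F$. Truncation therefore does not increase the error, and bounds it by $2(A+3F)$. We obtain
$$
\sum_{i\in I^*}\mathbb E_{X,Z}\big|(\tilde f-f)(X,Z)+\tilde V_i-V_i\big|\le C_An\hat\delta, \tag{9}
$$
where $C_A$ does not depend on $f$ or on the law of $V$. Fix $K(A)=\max\{1,800C_A\}$.

For the first array in (7), take $e_\circ=\mathbb E_{X,Z}(\tilde f-f)$. By (9) and the inequalities of Jensen and Markov, at most $n/100$ sites of $I^*$ have $|e_i-e_\circ|>\tau/8$.

For the second array, take $e_\circ=(\tilde b-b)^\top\mathbb EX$ and apply Jensen's inequality to $X$ only. Given $V$, the split and the data on $S_1$, the expected number of such sites in $I^*\cap S_2$ is at most $n/100$. The $Z_i$ are independent, so the actual number is at most $n/50$ with probability tending to one.

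In both cases there are at most $0.03n$ exceptions, while $|S_2|/n\to1/2$ in probability. $\square$

From now on we condition on $V$, the split and the data on $S_1$. When estimating $b$ we also condition on all $Z_i$. By Lemma 4.3, we may assume that $\hat A=A$, that $|S_2|\asymp n$, and that the relevant array $(e_i)$ in (7) is concentrated. Then $\tau\le2K(A)$ and $n\tau\to\infty$. All bounds below are uniform over such conditioning values.

In both problems the observations in $S_2$ are independent, and
$$
Y_i=\mathbb I\{T_i+o_i+f_\circ(\xi_i)+e_i\ge0\}
$$
with fixed $e_i$, fixed bounded $o_i$ and i.i.d. $\xi_i$. For $g$ we have $\xi=(X,Z)$ and $f_\circ=f$. For $b$ we have $\xi=X$ and $f_\circ=x^\top b$, and here we use the independence of $X$ and $Z$.

Put $\bar G(x)=|S_2|^{-1}\sum_{i\in S_2}G((x-e_i)/\tau)$, and let $e^*$ solve $\bar G(e^*)=1/2$. Define
$$
f^*=f_\circ+e^*,\qquad H(y)=\min\{y^2/\tau,|y|\},\qquad D(\varphi)=|S_2|\,\mathbb EH\big((\varphi-f^*)(\xi)\big).
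$$

**Lemma 4.4.** *We have $|e^*|\le2F+\tau$ and $\bar G'(e^*)\asymp1/\tau$. If $\hat\varphi$ maximizes $\Gamma$ over a finite, uniformly bounded class $\mathcal C$ of functions of $\xi$, then*
$$
D(\hat\varphi)=O_p\Big(1+\min_{\mathcal C}D+\log\Big(1+\sum_{\varphi\in\mathcal C}e^{-cD(\varphi)}\Big)\Big).
$$

### Proof of Lemma 4.4

Since $G(1/4)>3/4$, concentration gives $\bar G(e_\circ-3\tau/8)<1/2<\bar G(e_\circ+3\tau/8)$. So $|e^*-e_\circ|\le3\tau/8$. For $|x-e^*|\le\tau/4$ it follows that $\bar G'(x)\ge0.9\,G'(3/4)/\tau$. Also $0\le\bar G'\le C/\tau$ everywhere.

Let $d_i=\gamma_i(\varphi)-\gamma_i(f^*)$ and $y=(\varphi-f^*)(\xi_i)$. The weight $1/q_i$ cancels the density of $T_i$, so
$$
\begin{aligned}
\mathbb E(d_i\mid\xi_i)&=\int\operatorname{sign}(t+e_i)\Big\{G\Big(\frac{t+e^*+y}\tau\Big)-G\Big(\frac{t+e^*}\tau\Big)\Big\}dt\\
&=\int_{e^*}^{e^*+y}\Big\{1-2G\Big(\frac{x-e_i}\tau\Big)\Big\}dx .
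\end{aligned}\tag{10}
$$
The second equality follows by differentiating in $y$. Summing over $i$ and using the bounds on $\bar G'$ gives $-\sum\mathbb Ed_i\asymp D(\varphi)$.

The variable $d_i$ vanishes unless $|T_i|\le C$, so $|d_i|\le C$ by A3. The difference of the two values of $G$ in (10) has supremum at most $C\min\{1,|y|/\tau\}$ and $L^1$ norm $|y|$. Hence $\sum\mathbb Ed_i^2\le CD(\varphi)$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, a small fixed $t>0$ gives
$$
\mathbb E\,e^{t\{\Gamma(\varphi)-\Gamma(f^*)\}}\le e^{-2cD(\varphi)}.
$$
Summation over $\mathcal C$ and Markov's inequality yield
$$
t\{\Gamma(\hat\varphi)-\Gamma(f^*)\}+cD(\hat\varphi)\le\log\sum_{\mathcal C}e^{-cD}+O_p(1).
$$
Let $\varphi_1$ minimize $D$ over $\mathcal C$. Then $\Gamma(\hat\varphi)\ge\Gamma(\varphi_1)$, and Chebyshev's inequality gives $\Gamma(\varphi_1)-\Gamma(f^*)=O_p(1+D(\varphi_1))$. The result follows. $\square$

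### Proof of Theorem 2.2

For $g$, the net contains a function within $\epsilon$ of $f^*$, and its log-cardinality is at most $C\epsilon^{-d/s}=Cn\epsilon^2/\tau$. Lemma 4.4 gives $\mathbb E_\xi H(\hat\varphi-f^*)=O_p(\epsilon^2/\tau)$. We have
$$
|y|\le\sqrt{\tau H(y)}+H(y), \tag{11}
$$
and the lower bound on $\tau$ implies $\epsilon\le C\tau$. Thus $\mathbb E_\xi|\hat\varphi-f^*|=O_p(\epsilon)$. Jensen's inequality in $X$ and the lower bound on the density of $Z$ give $\|\hat g-g\|_\circ=O_p(\epsilon)$. This is the stated rate, since $\tau=O_p(\delta)$.

For $b$, put $\vartheta^*=(e^*,b^\top)^\top$ and $k=|\vartheta-\vartheta^*|\sqrt{n/\tau}$. By A2, $\mathbb P(|\alpha^\top\bar X|\ge c)\ge c$ for all unit vectors $\alpha$. Hence
$$
c\min\{k^2,k\}\le D(\vartheta)\le Ck^2 .
$$
Both the minimum and the sum in Lemma 4.4 are therefore bounded on the grid, and
$$
\check\vartheta-\vartheta^*=O_p(\sqrt{\tau/n}). \tag{12}
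$$
The same bound for $\hat b-b$ follows from (13) below. $\square$

Suppose now that $q$ is replaced by an estimate from $S_1$ with relative error $\kappa=O_p((n\delta)^{-1/2})$ on compact sets. Each $\pi(A)$ changes by a factor $1+o_p(1)$. By (11), $\sum\mathbb Ed_i$ changes by at most $C\kappa(\sqrt{n\tau D}+D)$. This is at most an arbitrarily small multiple of $D$ plus $O_p(1)$, uniformly in $\varphi$. Lemmas 4.3 and 4.4, the rate for $\hat g$ and (12) thus remain valid, as stated in the Discussion.

### Proof of Theorem 2.3

On the ball $|\vartheta-\vartheta^*|\le\tau$, the derivatives of $\gamma_i$ of order $j=1,2,3$ are bounded by $C\tau^{-j}$ times the indicator of an event of probability at most $C\tau$. By (12) and $n\tau\to\infty$, this ball contains $\check\vartheta$ with probability tending to one.

Consequently, at $\vartheta^*$, the entries of $\nabla^2\Gamma$ and of $\sum\nabla\gamma_i\nabla\gamma_i^\top$ have variance $O(n\tau^{-3})$. Along the segment from $\vartheta^*$ to $\check\vartheta$, they change by $O_p(n\tau^{-2}\sqrt{\tau/n})$. Both fluctuations are $o_p(n/\tau)$.

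Put $\psi_i=\nabla\gamma_i(\vartheta^*)$ and $\Sigma=\mathbb E\bar X\bar X^\top$. Differentiating (10) gives
$$
\mathbb E(\psi_i\mid X_i)=\{1-2G((e^*-e_i)/\tau)\}\bar X_i,\qquad\mathbb E\nabla^2\Gamma(\vartheta^*)=-\Lambda\Sigma,
$$
where $\Lambda=2|S_2|\bar G'(e^*)\asymp n/\tau$. The sum $\sum\psi_i$ has mean zero and variance $O(n/\tau)$. A Taylor expansion of the Newton step now gives
$$
\hat\vartheta-\vartheta^*=\Lambda^{-1}\Sigma^{-1}\sum_{i\in S_2}\psi_i+o_p(\sqrt{\tau/n})=O_p(\sqrt{\tau/n}). \tag{13}
$$

Let $\zeta_i$ denote the last $p$ coordinates of $\Sigma^{-1}\psi_i$. The last $p$ coordinates of $\Sigma^{-1}\bar X$ are $\operatorname{Var}(X)^{-1}(X-\mathbb EX)$. So every $\zeta_i$ has mean zero, whatever the value of $e_i$. Integration over $T_i$ and A3 show that the eigenvalues of $\mathbb E\zeta_i\zeta_i^\top$ are of order $1/\tau$. The eigenvalues of
$$
\Omega_n=\Lambda^{-2}\sum_{i\in S_2}\mathbb E\zeta_i\zeta_i^\top
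$$
are therefore of order $\tau/n$.

Since $|\zeta_i|\le C/\tau=o(\sqrt{n/\tau})$, Lindeberg's theorem and (13) give $\Omega_n^{-1/2}(\hat b-b)\to\mathcal N(0,I_p)$ conditionally. The fluctuation bounds above give $\hat\Omega=\Omega_n+o_p(\tau/n)$. Slutsky's lemma, followed by integration over the conditioning variables, completes the proof. $\square$
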